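# SEQUENTIAL SELECTION OF EXPERIMENTS WITH APPROXIMATELY SUFFICIENT STATISTICS

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Gray [6] proved that stopping, selection and terminal action rules may be based, at no cost in risk, on a sequence of statistics $\{T_j\}$ which is parameter sufficient (PARS) and policy sufficient (POLS). We determine how much can be lost when parameter sufficiency holds only approximately.

Informally, $\{T_j\}$ is *$\varepsilon$-PARS* if, whatever the stopping and selection rules, the complete record can be simulated from the last value of the statistic, without knowledge of the state of nature $\theta$, to within $\varepsilon$ in total variation. Suppose that $0<\varepsilon\le1$, that there are $m\ge2$ states of nature, that the sampling cost has the form $C_j(\theta,T_j)$, and that the total loss lies in $[0,1]$.

**THEOREM.** *If $\{T_j\}$ is $\varepsilon$-PARS and POLS, then for every policy there is a policy based on $\{T_j\}$ whose risk is larger by at most $C\sqrt{\varepsilon\log m}$, simultaneously for all $\theta$.*

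**THEOREM.** *For every $\varepsilon$ and $m$ there is such a problem in which an increase of $C^{-1}\min\{1,\sqrt{\varepsilon\log m}\}$ cannot be avoided.*

The constant $C$ is absolute. In particular, the number of stages does not enter. For a Lipschitz family with $d$ real parameters and at most $J$ stages, $\log m$ is replaced by a term of order $d\log(2J/\varepsilon)$.

**1. Introduction.** The two hypotheses of Gray's theorem differ greatly in strength. When the distribution of each observation depends only on $\theta$ and the current experiment, every recursively updated summary is POLS. Exact parameter sufficiency, on the other hand, is usually destroyed by rounding or by a bound on memory. One would therefore like to weaken PARS. The difficulty is that a policy consults its summary at every stage, so that small errors might accumulate. We show that with a suitable policy they do not, and we find the exact order of the worst loss.

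The exact theory is due to Bahadur [1] for fixed experiments and to Gray [6] for selected ones. Derman and Strauch [2] proved the corresponding result for a single known controlled Markov chain. Our measure of approximate sufficiency is the deficiency of Le Cam [10]. Small deficiency is a weaker requirement than small insufficiency [11], which asks that the conditional distributions given the statistic be nearly free of $\theta$. Greenshtein [7] compares sequential experiments in the case of zero deficiency.

The closest quantitative results known to us are in stochastic control. Subramanian, Sinha, Seraj and Mahajan [13] bound the loss from using an approximate information state by summing one-stage errors, so their bound grows with the horizon unless there is discounting. Kara and Yüksel [9] treat finite memories under discounting and filter stability. These results concern one probability model, which here would mean one prior. Ours needs neither discounting nor stability, and one policy serves for all $\theta$.

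Several tools are borrowed. Lemma 2.4 uses the martingale form of Carleson's embedding argument (see Garsia [5]). Lemma 2.6 is a variant of the Hellinger process bounds in [8, Chapter V]; Hellinger distances between trajectories are also used to remove horizon factors in [4]. The fixed point map in Lemma 3.3 is that of Nash [12].

**2. Approximate sufficiency.**

**2.1. *Problem.*** All sample and action spaces are standard Borel. The history at time $n$ is $H_n=(E_1,X_1,\dots,E_n,X_n)$. Having seen it, the statistician either stops and takes an action $A$, or selects an experiment $E_{n+1}$ and observes $X_{n+1}$ with distribution $F_\theta(\cdot\mid H_n,E_{n+1})$.

A *plan* consists of a stopping rule and a selection rule. A *policy* is a plan together with a terminal action rule. As in [6], selection and action rules have densities relative to fixed $\sigma$-finite measures. The stopping time $N$ is required to be finite almost surely under each $\theta$. A policy may generate and remember auxiliary random variables, since integrating them out gives an ordinary policy with the same distributions. In particular, mixtures of policies are policies.

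Let $T_n=T_n(H_n)$ be statistics, with $n$ counted as a coordinate of $T_n$. A policy is *based on* $\{T_j\}$ if its rules at time $n$ depend on $H_n$ only through $T_n$, with no auxiliary memory. Write $\mathcal L_\theta(\pi)$ for the distribution of $(T_N,A)$ under $\theta$ and the policy $\pi$. The risk is

$$R(\theta,\pi)=\mathbb E_{\theta,\pi}[L(\theta,A)+C_N(\theta,T_N)].\tag{1}$$

We put $\|P-P'\|=\sup_G|P(G)-P'(G)|$ and $h^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$, identifying distributions with their densities relative to a common dominating measure. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ the sum of absolute values. The unsubscripted letter $C$ denotes absolute constants.

**2.2. *Concepts of sufficiency.*** The sequence $\{T_j\}$ is *POLS* if there are kernels $p_\theta$ such that, under every $\theta$ and every plan, almost surely on $\{N>n\}$,

$$\mathrm{Dist}_\theta(T_{n+1}\mid H_n,E_{n+1})=p_\theta(\cdot\mid T_n,E_{n+1}).\tag{2}$$

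This is experimental transitivity, which is equivalent to Gray's optional stopping POLS by [6, Theorem 3.3].

The sequence is *$\varepsilon$-PARS* if for every plan with bounded $N$ there is a Markov kernel $K$, which may depend on the plan, such that

$$\|\mathrm{Dist}_\theta(H_N)-K\,\mathrm{Dist}_\theta(T_N)\|\le\varepsilon\quad\text{for all }\theta.\tag{3}$$

A PARS sequence satisfies (3) with $\varepsilon=0$, by [6, Theorem 3.1].

We use (3) in the following way. Take a plan, a prior, and a terminal decision problem whose rewards lie in an interval of length $l$. Applying the Bayes rule for $H_N$ to a history simulated by $K$ shows that

$$(\text{Bayes reward using }H_N)-(\text{Bayes reward using }T_N)\le l\varepsilon.\tag{4}$$

Gray's construction averages each rule conditionally on $T_n$. The obvious version of it fails when $\varepsilon>0$.

**EXAMPLE.** Let both $\theta$ and the experiments take the values $0,1$. The first observation reveals $\theta$ and a mark. The mark is $a$ if $\theta=0$; if $\theta=1$ it is $a$ with probability $\varepsilon$ and $b$ otherwise. Later observations report the mark. It never changes, except that under $\theta=0$ experiment 1 turns it permanently into "ruin".

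The current mark is POLS. It is also $\varepsilon$-PARS, because it identifies $\theta$ with error probability at most $\varepsilon$. The policy which selects $E_j=\theta$ for $2\le j\le J$ is never ruined. Its conditional average under the uniform prior selects experiment 1 at the mark $a$ with probability $\varepsilon/(1+\varepsilon)$ at every stage. Under $\theta=0$ this leads to ruin with probability tending to one as $J\to\infty$.

Until Section 3.3 we assume that $\Theta$ has $m\ge2$ points, that $\{T_j\}$ is $\varepsilon$-PARS and POLS, that all plans stop by a fixed time $J$, and that

$$0<\Delta=\sqrt{\varepsilon\log m}\le1.$$

Let $\Lambda$ be the set of priors $\lambda$ with all $\lambda_\theta\ge1/(2m)$. For $\lambda\in\Lambda$, let $P$ and $\mathbb E$ refer to the joint distribution of $\theta$ and the process, and let $b_n=b(H_n)$ be the posterior probability vector. The function $b$ does not depend on the plan.

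**LEMMA 2.1.** *Let $c$ range over the Borel functions of $t$, or of $(t,e)$, with values in a compact convex Euclidean set. Let $F(c,\pi)$ be the expectation under the plan $\pi$ of a bounded function of the process and of the values of $c$ along it, continuous and convex in those values. If $\inf_cF(c,\pi)\le\eta$ for each plan, then a single $c$ satisfies $F(c,\pi)\le\eta$ for all plans. The same holds if $c$ and the plans may also depend on an independent random variable drawn at the outset.*

**PROOF.** The distributions of the arguments of $c$, for all times and plans, are dominated by one finite measure $\nu$, obtained from a plan with positive selection densities. The functions $c$ form a weakly compact convex subset of $L^2(\nu)$. On it $F(\cdot,\pi)$ is convex and norm continuous, hence weakly lower semicontinuous. Also, $F$ is affine under mixtures of plans. Under these conditions Fan's theorem [3] gives $\min_c\sup_\pi F=\sup_\pi\min_cF$. ∎

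**LEMMA 2.2.** *There is a probability vector $\hat b(t)$ such that, for every plan,*

$$\mathbb E|b_N-\hat b(T_N)|_1^2\le16\Delta^2.\tag{5}$$

**PROOF.** Let the action be a probability vector $c$, with reward

$$\sum_\vartheta\tfrac12\big(1\{\vartheta=\theta\}+m^{-1}\big)\log\big(\tfrac12(c_\vartheta+m^{-1})\big)\in[-\log2m,\,0].$$

The posterior regret of $c$ is the Kullback–Leibler divergence between the vectors $\frac12(b_N+m^{-1})$ and $\frac12(c+m^{-1})$. By Pinsker's inequality it is at least $|b_N-c|_1^2/8$. Apply (4), Lemma 2.1, and $\log 2m\le2\log m$. ∎

Since a plan may be stopped early, (5) holds at every stopping time $\sigma\le N$. It also implies that

$$\mathrm{Dist}(\theta,T_N,A)\text{ is within }2\Delta\text{ of the law obtained by drawing }(T_N,A)\text{ and then }\theta\sim\hat b(T_N).\tag{6}$$

We also need an estimate which is sensitive to individual posterior probabilities of a prescribed size. A *probe* consists of a number $u\in\{2^j:j\in\mathbb Z\}$ and a list $\theta_1,\dots,\theta_k$, with repetitions allowed, where $k=\max(u,1)$. Put

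$$s=\min(u,1)=\frac uk,\qquad y_i(b)=\frac{b_{\theta_i}}{u\lambda_{\theta_i}},\qquad\rho(b)=(\rho_0,\dots,\rho_k)=\frac{(1,y_1,\dots,y_k)}{1+\sum_iy_i}.$$

Let $Q$ be the following distribution. With probability $s/(1+s)$, an index $I$ equals 0 and $\theta$ is drawn from $\lambda$. Otherwise $I$ is uniform on $\{1,\dots,k\}$ and $\theta=\theta_I$. Then $\rho(b_n)$ is the posterior distribution of $I$ under $Q$, and $sP\le2Q$ on the process.

**LEMMA 2.3.** *For each probe there is a vector $r(t)$ such that $Y_n=|\rho(b_n)-r(T_n)|$ satisfies, for every plan,*

$$s\,\mathbb E\max_{n\le N}Y_n^2\le2\,\mathbb E_Q\max_{n\le N}Y_n^2\le C\varepsilon.\tag{7}$$

**PROOF.** First fix a set $G$ of indices and let $z_n=Q\{I\in G\mid H_n\}$. Draw $v$ uniformly from $[0,1]$ at the outset, and let the action $a\in[0,1]$ earn $a(1\{I\in G\}-v)$. Its posterior regret is $|z_N-v|\,|1\{v<z_N\}-a|$. By (4), applied for each $v$, and Lemma 2.1, one function $a(t,v)$ has expected regret at most $\varepsilon$ for all plans, including those which depend on $v$. Round its values to $\{0,1\}$. This at most doubles the regret. Put

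$$\hat z(t)=\int_0^1a(t,v)\,dv,\qquad V_n=\{v:a(T_n,v)\ne1\{v<z_n\}\}.$$

Let $x_n$ be the Lebesgue measure of $V_n$, so that $|z_n-\hat z(T_n)|\le x_n$.

Take a plan which does not use $v$, and let $x^*=\max_{n\le N}x_n$. Call time 0 a record, and call a later time a record if $x_n$ exceeds three times its value at the preceding record. Modify the plan by stopping at the first record at which $v\in V_n$, if there is one.

At the last record $n$ of the unmodified path, $x_n\ge x^*/3$, and the sets belonging to earlier records have total measure at most $x_n/2$. Hence the set $V$ of those $v$ which cause stopping at this record has measure at least $x^*/6$. It follows that $\int_V|z_n-v|\,dv\ge(x^*/6)^2/4$. The regret bound for the modified plan now gives

$$\mathbb E_Q\max_{n\le N}|z_n-\hat z(T_n)|^2\le288\varepsilon.$$

For a sign vector $\omega\in\{-1,1\}^{k+1}$, take $G=\{i:\omega_i=1\}$ and put $r^\omega=2\hat z-1$. Let $r_i$ be the average of $\omega_ir^\omega$ over all $\omega$. By Bessel's inequality, $|\rho-r|^2$ is at most the average of $(\langle\omega,\rho\rangle-r^\omega)^2=4(z-\hat z)^2$. This proves (7). ∎

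**2.3. *Comparison of predictions.*** For a probability vector $b$ on $\Theta$ write

$$bp=\sum_\theta b_\theta\,p_\theta(\cdot\mid t,e),\qquad a_\theta(b)=h^2(p_\theta,bp).$$

The argument $(t,e)$ is suppressed; at time $n$ it is $(T_n,E_{n+1})$. Thus $b_np$ is the predictive distribution of $T_{n+1}$. For a probe define

$$w(b)=\sum_{i=1}^ka_{\theta_i}(b)\,1\{\rho_0(b)\wedge\rho_i(b)\ge\tfrac1{16}\},$$

$$g(b,b')=\sum_{i=1}^k[a_{\theta_i}(b)\wedge a_{\theta_i}(b')]\,1\{\rho_0(b)\wedge\rho_i(b)\ge\tfrac18\}.$$

Note that $g(b,b')\le w(b)$.

**LEMMA 2.4.** *Let $B=2^{13}$. Under any plan, the conditional expectation of $\sum_{n\le j<N}w(b_j)$, given the past and the decision at time $n$, is at most $B$. If $\xi_n\ge0$ is determined by that information, then*

$$\mathbb E\sum_{n<N}w(b_n)\xi_n\le B\,\mathbb E\max_{n<N}\xi_n.\tag{8}$$

**PROOF.** Let $\psi(y)=y/(1+y)$. Each $y_i(b_n)$ is a martingale under $P$, so $\psi(y_i(b_n))$ is a supermartingale. Suppose $y=y_i(b_n)>0$. The conditional mean of $y_i(b_{n+1})$, when $T_{n+1}$ is also given, is $y\ell$, where $\ell=(p_{\theta_i}/b_np)(T_{n+1})$ has mean 1. By concavity, the expected decrease of $\psi(y_i)$ is at least

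$$\psi(y)-\mathbb E\psi(y\ell)=\mathbb E\frac{y^2(\ell-1)^2}{(1+y)^2(1+y\ell)}\ge\frac{y^2}{(1+y)^3}\,a_{\theta_i}(b_n).$$

For the indices counted in $w$ we have $1/16\le y\le16$, and the coefficient on the right exceeds $2^{-9}$. So the nonnegative supermartingale $\sum_i\psi(y_i)$ decreases in mean by at least $2^{-9}w(b_j)$ at step $j$. At the first time $j\ge n$ with $\rho_0\ge1/16$ its value is less than 16, and before that time $w$ vanishes. This proves the first assertion.

For (8), apply the first assertion at the first time that $\xi_n>x$, and integrate over $x$. ∎

Predictions will be compared by means of

$$D(q,q')=\int\frac{(q-q')^2}{\Delta(q+q')+|q-q'|}.$$

This quantity is at most 2, is jointly convex, and is Lipschitz in total variation. Indeed, $x^2/(y+|x|)$ is the perspective of the convex function $x^2/(1+|x|)$, and it has bounded partial derivatives.

**LEMMA 2.5.** *Let $M$ be a finite measure on quadruples $(b,b',t,e)$ with $|b-b'|_1\le1$, symmetric in $b$ and $b'$. Suppose that for every probe*

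$$\int g\,dM\le C,\qquad s\int|\rho(b)-\rho(b')|^2g\,dM\le C\varepsilon.\tag{9}$$

*Then $\int D(bp,b'p)\,dM\le C\Delta$.*

**PROOF.** Put $q=bp$, $q'=b'p$, $d=b-b'$ and $\bar a_\theta=a_\theta(b)\wedge a_\theta(b')$. Let $q_\theta$ be whichever of $q,q'$ attains this minimum. Then

$$\sum_\theta d_\theta(p_\theta-q_\theta)=(1+\delta)(q-q'),$$

where $\delta$ is the sum of $d_\theta$ over those $\theta$ for which $q'$ was chosen. Since $|\delta|\le\frac12$, we have $|q-q'|\le2\sum|d_\theta||p_\theta-q_\theta|$ pointwise.

Call $\theta$ *low* if $b_\theta\vee b'_\theta\le\lambda_\theta$. Let $x_\theta=|\sqrt{p_\theta}-\sqrt{q_\theta}|$, so that $\int x_\theta^2=\bar a_\theta$. Let $z_\theta=2\sqrt{q_\theta}$ for low $\theta$, and $z_\theta=\sqrt{p_\theta}+\sqrt{q_\theta}$ otherwise. Then

$$|q-q'|\le S_1+S_2,\qquad S_1=2\sum_{\rm low}|d_\theta|x_\theta^2,\qquad S_2=2\sum_\theta|d_\theta|x_\theta z_\theta.$$

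The integrand of $D$ is at most $2S_1+4S_2^2/[\Delta(q+q')]$. With $n_\theta=b_\theta\vee b'_\theta\vee\lambda_\theta$ we have $\sum n_\theta z_\theta^2\le10(q+q')$. The Schwarz inequality therefore gives

$$D(q,q')\le4\sum_{\rm low}|d_\theta|\bar a_\theta+\frac{160}\Delta\sum_\theta\frac{d_\theta^2}{n_\theta}\bar a_\theta.\tag{10}$$

For dyadic $u$ put $y_\theta=b_\theta/(u\lambda_\theta)$ and $y'_\theta=b'_\theta/(u\lambda_\theta)$, and for $j=0,1,2$ put

$$Z_j(u)=u\sum_\theta\lambda_\theta\int(y_\theta-y'_\theta)^j\,\bar a_\theta\,1\{y'_\theta\le y_\theta,\ \tfrac12<y_\theta\le1\}\,dM.$$

Draw $\theta_1,\dots,\theta_k$ independently from $\lambda$. In this formula, $u\sum_\theta\lambda_\theta$ may then be replaced by the expectation of $s\sum_{i=1}^k$, with $\theta=\theta_i$.

Fix the quadruple and a value of $\theta_i$ for which the indicator is 1. The sum $\sum_{l\ne i}y_l$ has mean $(k-1)/u\le1$, so it is at most 2 with probability at least $\frac12$. On that event $\rho_0\ge\frac14$ and $\rho_i\ge\frac18$. Moreover, with $\rho'=\rho(b')$,

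$$(y_i-y_i')^2=\rho_0^{-2}[\rho_i-\rho'_i+y'_i(\rho'_0-\rho_0)]^2\le32|\rho-\rho'|^2.$$

Thus (9) gives $Z_0(u)\le Cs$ and $Z_2(u)\le C\varepsilon$. By the Schwarz inequality, $Z_1(u)\le C\sqrt{s\varepsilon}$.

By symmetry it suffices to integrate the terms of (10) with $b'_\theta<b_\theta$. Each such term has $\frac12<y_\theta\le1$ for exactly one $u$. This $u$ is less than $4m$, and $\theta$ is low exactly when $u\le1$. Also $d_\theta=u\lambda_\theta(y_\theta-y'_\theta)$ and $u\lambda_\theta/n_\theta\le2s$. Hence

$$\int D\,dM\le C\sum_{u\le1}\sqrt{u\varepsilon}+\frac{C\varepsilon}\Delta\sum_{u<4m}\min(u,1)\le C\Delta.\qquad∎$$

**LEMMA 2.6.** *Let $P,P'$ be laws of a process, stopped at $N\le J$, whose successive conditional distributions agree except for those of $T_{n+1}$, which are $q_n$ and $q'_n$. Let $\ell_n$ be the likelihood ratio of $P'$ to $P$ at time $n$. Let $\tau$ be the first time that $\ell_n\notin[\frac12,2]$, or $\infty$ if there is none. For any stopping time $\sigma\le N$,*

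$$\|P-P'\|\le P\{\sigma<N\wedge\tau\}+C(\Delta+\Sigma),\qquad\Sigma=\mathbb E\sum_{n<\sigma\wedge\tau}D(q_n,q'_n).$$

**PROOF.** We have

$$\|P-P'\|=\mathbb E(1-\ell_N)^+\le P\{\sigma<N\wedge\tau\}+2\,\mathbb E|\ell_{\sigma\wedge\tau}-1|.$$

Also $\ell_{\sigma\wedge\tau}-1=\sum_{n<\sigma\wedge\tau}\ell_n\xi_n$, where $\xi_n=(q'_n/q_n)(T_{n+1})-1$ and $\ell_n\le2$. Write $\mathbb E_n$ for conditional expectation just before $T_{n+1}$ is drawn, and put $D_n=D(q_n,q'_n)$. Since $-\mathbb E_n\xi_n$ is the $q'_n$-measure of $\{q_n=0\}$,

$$D_n\ge\mathbb E_n\frac{\xi_n^2}{2\Delta+2|\xi_n|}+\tfrac12|\mathbb E_n\xi_n|.$$

Let $\xi'_n=\xi_n1\{|\xi_n|\le\Delta\}$. It follows that

$$\mathbb E_n\xi_n'^2\le4\Delta D_n,\qquad \mathbb E_n|\xi_n-\xi'_n|\le4D_n,\qquad |\mathbb E_n\xi'_n|\le6D_n.$$

Estimate the martingale $\sum\ell_n(\xi'_n-\mathbb E_n\xi'_n)$ in $L^2$ and the remaining terms in $L^1$. This gives $\mathbb E|\ell_{\sigma\wedge\tau}-1|\le4\sqrt{\Delta\Sigma}+20\Sigma$. ∎

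**3. Approximate completeness of rules based on $\{T_j\}$.**

**3.1. *Discarding the observations.*** In the *reduced problem*, the observation at time $n+1$ is $T_{n+1}$ itself, with distribution $p_\theta(\cdot\mid T_n,E_{n+1})$. Its policies may use all past statistics and experiments. They are also policies of the original problem and, by (2), have the same distributions there. In the reduced problem $\{T_j\}$ is POLS. It is $\varepsilon$-PARS as well, since one may apply $K$ and keep only the statistics and experiments. Thus Section 2 applies to both problems.

**LEMMA 3.1.** *For every policy $\pi$ there is a policy $\pi'$ of the reduced problem with $\|\mathcal L_\theta(\pi)-\mathcal L_\theta(\pi')\|\le C\Delta$ for all $\theta$.*

**PROOF.** Fix $\lambda\in\Lambda$ and a version of $\mathrm{Dist}(X_{n+1}\mid H_n,E_{n+1},T_{n+1})$ under $\lambda$ and $\pi$. Let $\tilde\pi$ be the reduced policy which maintains a fictitious history and applies $\pi$ to it. After seeing the true $T_{n+1}$, it draws the next fictitious observation from this conditional distribution.

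Let $P$ be the law of the history, statistics and action under $\lambda$ and $\pi$. Let $\tilde P$ be the law of the fictitious history, true statistics and action under $\lambda$ and $\tilde\pi$. These laws are as in Lemma 2.6, with $q_n=b_np$ and $q'_n=\tilde b_np$, where $\tilde b_n$ is the posterior of the reduced problem.

When $\tilde\pi$ is used in the original problem, $\tilde b_n$ is the conditional expectation of the true posterior given the information that $\tilde\pi$ uses. The same relation holds for the posteriors of $I$ under $Q$. Apply Jensen's inequality to (5) and Doob's $L^2$ inequality to (7). With the same $\hat b$ and $r$, and any stopping time $\sigma\le N$, we obtain

$$\tilde{\mathbb E}|\tilde b_\sigma-\hat b(T_\sigma)|_1^2\le16\Delta^2,\qquad s\,\tilde{\mathbb E}\max_{n\le N}|\rho(\tilde b_n)-r(T_n)|^2\le C\varepsilon.\tag{11}$$

Let $\sigma$ be the first time that $|b_n-\tilde b_n|_1>1$, or $N$ if there is none. The probabilities, under $P$ and $\tilde P$, that an adapted process exceeds a given level before $\tau$ differ by a factor of at most 2. This is seen by stopping at the first passage. Hence (5), (7) and (11) show that $P\{\sigma<N\wedge\tau\}\le C\Delta^2$, and that

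$$s\max_{n<\sigma\wedge\tau}|\rho(b_n)-\rho(\tilde b_n)|^2$$

has expectation at most $C\varepsilon$ under either law.

Let $M_1$ be the sum over $n$ of the $P$-distributions of $(b_n,\tilde b_n,T_n,E_{n+1})$ restricted to $\{n<\sigma\wedge\tau\}$. Let $M_2$ be obtained by exchanging the first two coordinates. Since $g\le w$, Lemma 2.4 gives the inequalities (9) for $M_1$. For $M_2$, bound $P$ by $2\tilde P$ and use Lemma 2.4 in the reduced problem. Lemma 2.5, applied to $M_1+M_2$, and Lemma 2.6 now give $\|P-\tilde P\|\le C\Delta$. By (6), applied to both policies,

$$\sum_\theta\lambda_\theta\|\mathcal L_\theta(\pi)-\mathcal L_\theta(\tilde\pi)\|\le C\Delta.$$

Every probability vector $\mu$ is at most $2\lambda$ for some $\lambda\in\Lambda$. So for every $\mu$ some reduced policy has $\mu$-average distance at most $C\Delta$. The distances are convex under mixtures of reduced policies. Separation of convex sets in $\mathbb R^m$ therefore yields one reduced policy for which all $m$ distances are at most $C\Delta$. ∎

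**3.2. *Discarding earlier values of the statistic.*** In this subsection we work in the reduced problem. We first show that its Bayesian predictions are close to those of a controlled Markov chain.

**LEMMA 3.2.** *Let $\hat b(t)$ be any probability vector, and let $\pi$ be a plan which stops whenever $|b_n-\hat b(T_n)|_1>\frac1{20}$. Then there is a probability vector $c=c(t,e)$ such that*

$$\mathbb E\sum_{n<N}D(b_np,cp)\le C\Delta.\tag{12}$$

**PROOF.** Consider the distribution of $(H_n,E_{n+1})$ restricted to $\{N>n\}$. Take $(t,e)$ from the marginal of $(T_n,E_{n+1})$, and then take histories $H,H'$ independently from the conditional distribution given $(t,e)$. Let $M$ be the sum over $n$ of the resulting measures. Primes will refer to $H'$.

Let $c(t,e)$ be the conditional mean of $b(H)$. By convexity, the left side of (12) is at most $\int D(bp,b'p)\,dM$. The measure $M$ is symmetric, and $|b-b'|_1\le\frac1{10}$. It therefore suffices to verify (9) for a fixed probe. The first inequality in (9) follows from Lemma 2.4.

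Put $Y=|\rho(b)-r(t)|$ and $\beta=\frac1{32}$. Let $\eta$ be the supremum over all plans of $P\{\max_{n\le N}Y_n>\beta\}$. By (7), $s\eta\le C\varepsilon$.

If $Y'\le Y$ or $Y>\beta$, then $|\rho-\rho'|^2g\le CY^2w(b)$. If $Y<Y'\le\beta$, then $|\rho-\rho'|\le\frac1{16}$, so that $g\le w(b')$ and $|\rho-\rho'|^2g\le4Y'^2w(b')$. By (7) and (8), these cases contribute at most $C\varepsilon$ to (9). Since $|\rho-\rho'|^2\le2$, it remains to prove that

$$W=\int g^*\,dM\le C\eta,\qquad\text{where }g^*=g\,1\{Y\le\beta<Y'\}.\tag{13}$$

The danger is that a rare history with a large error may be paired with ordinary histories at many different times. We show that a plan could then produce large errors from the ordinary histories too.

Let $v(H',e)$ be the conditional mean of $g^*$ given $(H',e)$, and put $v_n=v(H_n,E_{n+1})$. Then $W=\mathbb E\sum_{n<N}v_n$. Moreover $v_n=0$ unless $Y_n>\beta$, and $v_n\le\alpha(b_n)$, where

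$$\alpha(b)=\sum_{i=1}^ka_{\theta_i}(b)\,1\{r_0(t)\wedge r_i(t)\ge\tfrac3{32}\}.$$

Let $B'=16B+1024$. On any path, the terms $v_n$ for which $\sum_{n\le j<N}v_j\le B'$ add up to at most $B'$. Consequently

$$W\le B'\eta+\int g^*\chi\,dM,\tag{14}$$

where $\chi$ is the conditional probability under $\pi$, given $(H_n,E_{n+1})=(H',e)$, that $\sum_{n\le j<N}\alpha(b_j)>B'$.

Fix $(H,H',e)$. Let $\Gamma'$ be the law of the continuation after $(H',e)$ under $\pi$. Let $\Gamma$ be the law of the *grafted* continuation: the true past is $H$, the experiment $e$ is performed, and the later rules of $\pi$ are applied as though the past had been $H'$. Given $\theta$, the two continuations have the same law, because $H$ and $H'$ end in the same $t$. Hence

$$\|\Gamma-\Gamma'\|\le\tfrac12|b-b'|_1\le\tfrac1{20}.$$

Let $b_j$ and $b'_j$ be the posteriors obtained by appending a continuation to $H$ and to $H'$, and put $d_j=h^2(b_jp,b'_jp)$. Let $\zeta$ be the $\Gamma$-probability that $|\rho(b_j)-r(T_j)|>\beta$ at some time during the continuation. Off this event, every index counted in $\alpha$ is counted in $w(b_j)$, and there are at most 16 such indices. The triangle inequality for $h$ then gives

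$$\alpha(b'_j)\le2w(b_j)+32d_j.$$

By Lemma 2.4, $\mathbb E_\Gamma\sum_j w(b_j)\le B$. Let $\ell_j$ be the likelihood ratio of $\Gamma'$ to $\Gamma$. The conditional $\Gamma$-mean of $\sqrt{\ell_{j+1}}$ is $\sqrt{\ell_j}(1-d_j/2)$, so $\mathbb E_\Gamma\sum_j\sqrt{\ell_j}\,d_j\le2$. The event $G=\{\min_j\ell_j<\frac14\}$ satisfies $\Gamma'(G)\le\Gamma(G)/4$, so $\Gamma(G)\le\frac1{15}$. The integral of $\sum_j d_j$ over the complement of $G$ is at most 4. Markov's inequality now yields

$$\chi\le\tfrac1{20}+\zeta+\tfrac1{15}+\frac{2B+128}{B'}\le\zeta+\tfrac14.\tag{15}$$

Finally, weight the conditional distribution of $H'$ given $(H,e)$ by $g^*$, and normalize it. Let $\bar\zeta(H,e)$ be the mean of $\zeta$ under this distribution, or 0 if the total weight is 0. Let $\tau$ be the first $n<N$ with $\bar\zeta(H_n,E_{n+1})>\frac14$.

Consider the plan which follows $\pi$ until $\tau$, draws $H'$ from the weighted distribution, and then uses the grafted continuation. It produces an error exceeding $\beta$ with probability at least $\frac14P\{\tau<N\}$. Thus $P\{\tau<N\}\le4\eta$. Since $g^*\le w(b)$, (8) gives

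$$\int g^*\zeta\,dM=\int g^*\bar\zeta\,dM\le\tfrac14W+4B\eta.\tag{16}$$

Together, (14), (15) and (16) give $W\le\frac12W+(B'+4B)\eta$. As $W$ is finite, (13) follows. ∎

**LEMMA 3.3.** *For every policy $\pi$ of the reduced problem there is a policy $\pi^0$ based on $\{T_j\}$ with $\|\mathcal L_\theta(\pi)-\mathcal L_\theta(\pi^0)\|\le C\Delta$ for all $\theta$.*

**PROOF.** We construct a policy for each prior, continuously in the prior, and then choose the prior.

Suppose that $F(\lambda,c)$ is continuous in $\lambda\in\Lambda$ and convex in $c$, and that $\inf_cF(\lambda,c)<\eta$ for each $\lambda$. Compactness and a partition of unity then give a finite convex combination $c^\lambda=\sum_j\varphi_j(\lambda)c_j$, with continuous coefficients, such that $F(\lambda,c^\lambda)<\eta$ on $\Lambda$. We use this remark twice. The required continuity holds because, on $\Lambda$, the posterior is continuous in $\lambda$ uniformly in the history, and $P$ is continuous in total variation uniformly in the plan.

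First take $F$ to be the supremum over plans of the left side of (5). This gives $\hat b^\lambda$ satisfying (5), with 17 in place of 16. Next let $f$ be continuous, with values in $[0,1]$, equal to 1 on $[0,\frac1{40}]$ and to 0 beyond $\frac1{20}$. Take

$$F(\lambda,c)=\sup_{\rm plans}\mathbb E\sum_{n<N}f\Big(\max_{j\le n}|b_j-\hat b^\lambda(T_j)|_1\Big)D(b_np,cp).$$

Lemmas 3.2 and 2.1 show that $\inf_cF(\lambda,c)\le C\Delta$. We obtain $c^\lambda$ with $F(\lambda,c^\lambda)\le C\Delta$. Mix $c^\lambda$ with the uniform vector, giving the latter weight $\Delta/J$. This raises $F$ by at most $2\Delta$ and bounds all coordinates of $c^\lambda$ away from zero.

Let $\hat P^\lambda$ refer to the controlled Markov chain with transition kernel $c^\lambda p$. Apply Lemma 2.6, with $\sigma$ the first time that $|b_n-\hat b^\lambda(T_n)|_1>\frac1{40}$, or $N$ if there is none. Since $P\{\sigma<N\}\le C\Delta^2$,

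$$\|P-\hat P^\lambda\|\le C\Delta\quad\text{under every policy.}\tag{17}$$

The decision at time $n$ is either "stop and take $a$" or "continue with $e$". Let $\pi^\lambda$ draw it from its conditional distribution given $T_n$ and $N\ge n$, computed under $\hat P^\lambda$ and $\pi$. This policy is based on $\{T_j\}$. Its rules have densities, being averages of those of $\pi$. As in [2], induction on $n$ shows that, under $\hat P^\lambda$, the joint distribution of $T_n$ and the decision on $\{N\ge n\}$ is the same for $\pi$ and $\pi^\lambda$. By (17) and (6),

$$\sum_\theta\lambda_\theta x_\theta(\lambda)\le C\Delta,\qquad x_\theta(\lambda)=\|\mathcal L_\theta(\pi)-\mathcal L_\theta(\pi^\lambda)\|.\tag{18}$$

Each $x_\theta$ is continuous. Indeed, as $\lambda'\to\lambda$, the ratios $c^{\lambda'}_\theta/c^\lambda_\theta$ tend to 1 uniformly. So does the density of $\hat P^{\lambda'}$ relative to $\hat P^\lambda$ under $\pi$. The decision distributions of $\pi^{\lambda'}$ therefore tend to those of $\pi^\lambda$ in total variation, uniformly outside $\hat P^\lambda$-null sets of values of $T_n$. These sets are also null under $\theta$ and $\pi^\lambda$, since $p_\theta\ll c^\lambda p$. Coupling the at most $J+1$ decisions proves the continuity.

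For a probability vector $\mu$, put $\lambda_\theta=\frac12(\mu_\theta+m^{-1})$ and $z_\theta=(x_\theta(\lambda)-2C\Delta)^+$, with $C$ as in (18). By Brouwer's theorem the map

$$\mu\mapsto\frac{\mu+z}{1+\sum_\theta z_\theta}$$

has a fixed point. If $z\ne0$ there, then $\mu$ is proportional to $z$, and so $\sum\mu_\theta x_\theta>2C\Delta$. This contradicts (18). Hence $z=0$, and the corresponding $\pi^\lambda$ is the required policy. ∎

**3.3. *The principal theorem and its sharpness.*** We now drop the bound $J$ and the assumption $\Delta\le1$.

**THEOREM 3.1.** *Let $\Theta$ have $m\ge2$ points, and let $\{T_j\}$ be POLS and $\varepsilon$-PARS, with $\varepsilon>0$. For every policy $\pi$ there is a policy $\pi^0$ based on $\{T_j\}$ such that*

$$\|\mathcal L_\theta(\pi)-\mathcal L_\theta(\pi^0)\|\le C\sqrt{\varepsilon\log m}\quad\text{for all }\theta.$$

*Consequently, for all $\theta$ and all total losses of the form in* (1) *with values in $[0,1]$,*

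$$R(\theta,\pi^0)\le R(\theta,\pi)+C\sqrt{\varepsilon\log m}.$$

*If $\pi$ stops by time $J$, so does $\pi^0$.*

**PROOF.** We may assume $\Delta\le1$. If no bound $J$ is given, choose $J$ with $P_{\theta,\pi}\{N>J\}\le\Delta$ for all $\theta$, and truncate $\pi$ at $J$. Apply Lemma 3.1 and then Lemma 3.3. Their constants do not depend on $J$. ∎

**COROLLARY.** *Let $\Theta\subset[0,1]^d$. Suppose that $\|F_\theta-F_{\theta'}\|\le G\max_i|\theta_i-\theta'_i|$ for all histories and experiments, where $G\ge1$. Let $\{T_j\}$ be POLS and $\varepsilon$-PARS, with $0<\varepsilon\le1$. Then, for policies which stop by time $J\ge1$, the conclusions of Theorem 3.1 hold with the bound $C\sqrt{\varepsilon d\log(2GJ/\varepsilon)}$.*

**PROOF.** Divide the cube into at most $(2GJ/\varepsilon)^d$ cubes of side at most $\varepsilon/(GJ)$. Choose a point of $\Theta$ in each cube which meets $\Theta$, and apply the theorem to these points. Moving $\theta$ within a cube changes the law of a process of at most $J$ stages by at most $\varepsilon$. ∎

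**EXAMPLE.** *Two armed bandit.* Let the two arms have unknown success probabilities, and let $T_{n+1}$ be any measurable function of $(T_n,E_{n+1},X_{n+1})$. Then $\{T_j\}$ is POLS, and the Corollary applies with $d=2$ and $G=1$. If this memory is $\varepsilon$-PARS, every $J$-stage policy can be imitated from it to within $C\sqrt{\varepsilon\log(2J/\varepsilon)}$, uniformly over the unit square.

Gray's theorem, which is the exact case, places no restriction on the size of $\Theta$. The last result shows that a restriction is necessary when $\varepsilon>0$, and that the bound of Theorem 3.1 is best possible apart from the constant.

**THEOREM 3.2.** *For every $m\ge2$ and $0<\varepsilon\le1$ there are a problem with $m$ states and total loss in $[0,1]$, an $\varepsilon$-PARS and POLS sequence $\{T_j\}$, and a policy $\pi$, such that every policy $\pi^0$ based on $\{T_j\}$ satisfies*

$$\max_\theta\,[R(\theta,\pi^0)-R(\theta,\pi)]\ge C^{-1}\min\{1,\sqrt{\varepsilon\log m}\}.$$

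**PROOF.** Since states may be duplicated, take $\Theta=\{-1,1\}^k$ with $k=\lfloor\log_2m\rfloor$. Put $\beta=\sqrt\varepsilon/2$. The experiments are $\pm1$ and have no effect on the observations. For $j\le k$, the observation at time $2j-1$ consists of independent variables

$$Z_j\sim\mathcal N(\theta_j,1),\qquad W_j\sim\mathcal N(\beta\theta_j,1),$$

and the observation at time $2j$ is $\theta_j$. Later observations are constant. Let $T_n$ be the history with all the $W_j$ deleted. This sequence is POLS.

To verify (3) we use Le Cam's criterion [10]. For finite $\Theta$, the infimum over $K$ of the largest distance in (3) equals the supremum of the difference in (4), taken over priors and finite decision problems with rewards in $[0,1]$.

Fix a prior $\lambda$ and such a reward $U$, and let $\Psi(x)=\max_a\sum_\theta x_\theta U(\theta,a)$. For a word $v$ of length less than $k$, let $\lambda_v$ be the restriction of $\lambda$ to the states beginning with $v$. Put

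$$\psi_v(z)=z\Psi(\lambda_{v+})+(1-z)\Psi(\lambda_{v-})-\Psi\big(z\lambda_{v+}+(1-z)\lambda_{v-}\big).$$

This function is concave and nonnegative on $[0,1]$. Hence

$$\max\psi_v\le2\psi_v(\tfrac12)=\Psi(\lambda_{v+})+\Psi(\lambda_{v-})-\Psi(\lambda_v).$$

The sum of the right side over all words telescopes, so $\sum_v\max\psi_v\le1$.

Consider the rule which takes the Bayes action computed without the $W_j$. Its posterior regret vanishes except at the times $2j-1$. At such a fixed time the Bayes reward is

$$\sum_{|v|=j-1}\Big[\Psi(\lambda_{v+})+\Psi(\lambda_{v-})-2\,\mathbb E\psi_v\big((1+e^{-2Y})^{-1}\big)\Big].$$

In this expectation $\theta_j$ is a fair sign, and $Y$ is $Z_j+\beta W_j$ or $Z_j$ according as $W_j$ is used or not. By Pinsker's inequality,

$$\|\mathcal N(1+\beta^2,1+\beta^2)-\mathcal N(1,1)\|\le\beta^2.$$

So the expected regret at time $2j-1$ is at most $2\beta^2\sum_{|v|=j-1}\max\psi_v$. Posterior regrets are nonnegative. Under any plan, therefore, the expected regret at time $N$ is at most the sum over all fixed times, which is at most $2\beta^2<\varepsilon$. Thus $\{T_j\}$ is $\varepsilon$-PARS.

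We next define the loss. Let $\xi_j$ be independent, unobserved, and uniform on $[0,1]$, and put

$$V_j=\theta_j\,1\{\xi_j\le e^{-2\theta_jZ_j}\},\qquad S=\sum_{j=1}^kE_{2j}V_j.$$

There is no terminal loss. The cost of stopping before time $2k$ is 1. The cost of stopping at or after that time is $P\{S<0\}+\frac12P\{S=0\}$, the probability being taken over the $\xi_j$ alone. This cost is a function of $\theta$ and $T_N$.

Give $\theta$ the uniform prior, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For either sign, the joint density of $V_j=\pm1$ and $Z_j=z$ is $\frac12\min\{\varphi(z-1),\varphi(z+1)\}$. Thus $V_j$ is symmetric given $Z_j$, and it is nonzero with probability $q=2\Phi(-1)$.

A policy based on $\{T_j\}$ may be assumed to continue to time $2k$, since this cannot increase its cost. Its choice of $E_{2j}$ uses no information about $V_j$ other than $Z_j$. Given the earlier terms of $S$, the term $E_{2j}V_j$ therefore takes each of the values $\pm1$ with probability $q/2$. So $S$ is symmetric, the average risk is $\frac12$, and the risk is at least $\frac12$ at some $\theta$.

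Now let $\pi$ select $E_{2j}=\operatorname{sign}W_j$ and stop at time $2k$. Under every $\theta$ the terms of $S$ are independent. Each is nonzero with probability $q$, and is then positive with probability $\Phi(\beta)\ge\frac12+\beta/4$. By the Paley–Zygmund inequality, there are more than $qk/2$ nonzero terms with probability at least $q/8$.

Consider $n$ independent signs, each positive with probability $p$. For odd $n$, the probability of a positive majority has derivative in $p$ equal to

$$n\binom{n-1}{(n-1)/2}[p(1-p)]^{(n-1)/2}.$$

This is at least $C^{-1}\sqrt n$ when $|p-\frac12|\le1/(4\sqrt n)$. For even $n$, with ties split equally, the probability is the same as for $n-1$. It follows that

$$R(\theta,\pi)\le\tfrac12-C^{-1}\min\{1,\beta\sqrt k\}\quad\text{for all }\theta,$$

which proves the theorem. ∎
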